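# Efficient Points and Nonnuclear Cones in Banach Spaces Saturated with $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha's existence theorems for efficient points require bounded monotone nets to converge, which is weaker than nuclearity of the ordering cone. We ask in which Banach spaces this weakening gains anything. In polyhedral spaces, and in $c_0$-saturated subspaces of spaces with an unconditional basis, it gains nothing: a closed pointed cone ensures efficient points in all nonempty closed bounded sets only if it is nuclear. Our main result is that $c_0$-saturation alone does not force nuclearity. We construct a $c_0$-saturated Banach space with a shrinking basis whose positive cone satisfies Ha's conditions and is not nuclear. This cone also gives a negative answer to a problem of Casini, Miglierina, Polyrakis and Xanthos on reflexive cones.

**Key words.** Efficient point, domination property, nuclear cone, reflexive cone, $c_0$-saturated space.

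## 1. Introduction

Let $E$ be a real Banach space, ordered by a closed convex pointed cone $K$. A point $a$ of a set $A\subset E$ is *efficient* if $A\cap(a-K)=\{a\}$. We write $Min(A|K)$ for the set of such points, and say that $A$ has the *domination property* (DP) if $A\subset Min(A|K)+K$. The set $A$ is *$K$-closed* if $A+K$ is closed, and *$K$-bounded* if $A\subset A_0+K$ for a bounded set $A_0$. All cones below are convex. A space is *$c_0$-saturated* if each of its infinite-dimensional closed subspaces contains an isomorphic copy of $c_0$.

The classical substitute for compactness in existence theorems goes back to Bishop and Phelps [2]. It requires $K$ to be *nuclear*, that is, $\|x\|\le f(x)$ on $K$ for some $f\in E'$. Isac [11] and Postolică [18] developed this approach in locally convex spaces, while Borwein [3] used order completeness. Ha [9] replaced nuclearity by two properties, denoted $(*)$ and $(**)$, and illustrated the gain with the positive cones of $L^p$ and of Orlicz spaces. Later existence theorems and comparisons between them can be found in [10, 17, 22].

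These results concern a given cone. We ask instead which *spaces* contain a nonnuclear cone that ensures efficient points in all nonempty closed bounded sets. Polyhedral spaces contain no such closed pointed cone (Theorem 2.4). A closed subspace of a space with an unconditional basis contains one exactly when it is not $c_0$-saturated (Theorem 2.5). It is then natural to expect that $c_0$-saturation always rules these cones out. Our main result, Theorem 5.3, shows that it does not: there is a $c_0$-saturated space that is the closed linear span of a closed nonnuclear cone with properties $(*)$ and $(**)$.

The closest earlier work is that of Casini, Miglierina, Polyrakis and Xanthos [4], who call a cone *reflexive* if its intersection with the unit ball is weakly compact. Suppose that $K$ is reflexive and has an unbounded base defined by a continuous functional. They proved that, if $E$ has an unconditional basis, then $cl(K-K)$ contains an infinite-dimensional reflexive subspace ([4], Theorem 4.9). They also found a reflexive cone densely spanning the James space, and asked whether the theorem holds in every Banach space ([4], Example 6.4 and Problem 6.5). Our example answers this negatively (Corollary 5.3.1). We know of no earlier answer.

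The construction borrows several devices. The weighted implicit norm comes from Schlumprecht [21] and Argyros and Deliyanni [1], and the coding from Maurey and Rosenthal [16] and Gowers and Maurey [8]. Square sums over segments of a tree come from James [13] and Gowers [7]. Coding was used to build a $c_0$-saturated space, for another purpose, in [15]. The additional idea here is to norm the space by positive functionals only, and to let a vector act in the tree only if suitable positive functionals take both signs on it. The action of a functional along a branch can then be cancelled by *adding* positive terms.

Section 2 treats spaces in which nuclearity is necessary. The example is defined in Section 3, the estimates are proved in Section 4, and Section 5 contains the main theorem.

## 2. Spaces in Which Nuclearity Is Necessary

We use standard facts on bases, including the Bessaga–Pełczyński selection principle and James's theorem that an unconditional basis is boundedly complete exactly when its closed span contains no copy of $c_0$; see [5].

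DEFINITION 2.1 ([9]). A cone $K$ in a Banach space has *property $(*)$* if $(M+K)\cap(N-K)$ is bounded for all bounded sets $M,N$. It has *property $(**)$* if every bounded monotone net converges.

A monotone net that is not Cauchy contains a monotone sequence that is not Cauchy. Hence it suffices to test $(**)$ on increasing sequences in $K$.

Nuclear cones have both properties, and normal cones have $(*)$ ([9], Propositions 2.9 and 2.5). By a theorem of Krasnoselskii [14], a closed cone with $(**)$ in a Banach space is normal. We need the following case of Ha's results.

THEOREM 2.2 ([9], Theorems 3.4 and 3.8). *If a closed cone $K$ in a Banach space has properties $(*)$ and $(**)$, then* (DP) *holds for every nonempty closed bounded set and for every nonempty $K$-closed $K$-bounded set.*

The next lemma is elementary and is included for completeness.

LEMMA 2.3. *Let $K$ be a closed pointed cone in a Banach space such that every nonempty closed bounded set has an efficient point. Then $K$ has property $(**)$. If moreover $K$ is not nuclear, then $0$ lies in the weak closure of a countable set of unit vectors of $K$.*

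*Proof.* A cluster point of a decreasing sequence lies below all its terms. Since $K$ is closed and pointed, there is at most one such point. A divergent bounded decreasing sequence therefore has a subsequence without cluster points. The terms of that subsequence form a closed bounded set with no efficient point. This proves $(**)$.

Suppose that $0$ is not in the weak closure of the unit vectors of $K$. Then there are $f_1,\dots,f_r\in E'$ with $\|x\|\le\max_i|f_i(x)|$ on $K$. As $K$ is normal, $f_i=g_i-h_i$ with $g_i,h_i\in E'$ nonnegative on $K$ ([20], V.3.3). The functional $\sum_i(g_i+h_i)$ shows that $K$ is nuclear. Finally, by Kaplansky's theorem [5], a point in the weak closure of a set is in the weak closure of a countable subset. ∎

A *boundary* of a Banach space is a set of functionals of norm at most one such that, for each $x$, one of them takes the value $\|x\|$ at $x$.

THEOREM 2.4. *Suppose that every separable closed subspace of $E$ has an equivalent norm with a countable boundary. Then a closed pointed cone in $E$ ensures efficient points in all nonempty closed bounded sets if and only if it is nuclear.*

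*Proof.* Sufficiency follows from Theorem 2.2. If necessity fails, Lemma 2.3 lets us assume that $E$ has a boundary $\{f_i\}_{i\ge1}$, that $K$ has $(**)$, and that $0$ is in the weak closure of the unit vectors of $K$. Put
$$U=\{x:(1+1/i)|f_i(x)|<1\text{ for all }i\},\qquad r(x)=\sup\{\|k\|:k\in K,\ x+k\in U\}.$$
The set $U$ is bounded. Starting from $s_0=0$, choose $s_{n+1}\in U\cap(s_n+K)$ with $\|s_{n+1}-s_n\|\ge r(s_n)/2$. By $(**)$, $s_n$ converges to some $s$, and so $r(s_n)\to0$.

For some $i$ we have $\|s\|=f_i(s)\le i/(i+1)<1$. Choose $\delta>0$ and $i_0$ with $(1+1/i_0)(\|s\|+2\delta)<1$. If $\|s_n-s\|<\delta$ and $k\in K$ has norm $\delta$, then $s_n+k$ satisfies the inequalities defining $U$ for all $i\ge i_0$. It satisfies the remaining ones when $k$ lies in a suitable weak neighborhood of zero. Thus $r(s_n)\ge\delta$ for large $n$, a contradiction. ∎

The hypothesis holds for polyhedral spaces, in particular for $c_0$, by a theorem of Fonf (see [6]). It also holds for $C(L)$ with $L$ compact and scattered, because each separable subspace embeds isometrically in some $C(M)$ with $M$ compact and countable.

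THEOREM 2.5. *Let $E$ be a closed subspace of a Banach space with an unconditional basis. Then $E$ contains a closed pointed nonnuclear cone that ensures efficient points in all nonempty closed bounded sets if and only if $E$ is not $c_0$-saturated.*

*Proof.* Suppose that $E$ is $c_0$-saturated and $K$ is such a cone. In a separable space without a copy of $\ell^1$, bounded sets are weakly sequentially dense in their weak closures [19]. By Lemma 2.3, $K$ therefore contains a normalized weakly null sequence, and hence an unconditional basic sequence $(x_n)$. Its closed span contains $c_0$, so some divergent series $\sum a_nx_n$ has bounded partial sums. The same is true of $\sum|a_n|x_n$, contrary to $(**)$.

Conversely, if $E$ is not $c_0$-saturated, it contains a normalized boundedly complete unconditional basic sequence. We may take one that is not equivalent to the basis of $\ell^1$, since $\ell^1$ contains $(\bigoplus_n\ell^2_n)_{\ell^1}$ by Khintchine's inequality. The positive cone of this sequence has $(**)$. It is not nuclear, because nuclearity would give a lower $\ell^1$-estimate. Now apply Theorem 2.2. ∎

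## 3. Construction of the Space

Both vectors and functionals will be elements of the space $c_{00}$ of finitely supported sequences, paired by $f(x)=\sum_if(i)x(i)$. Let $P$ be the set of nonnegative elements of $c_{00}$.

For an interval $I\subset\mathbb N$, $Ix$ is the restriction of $x$ to $I$. The smallest interval containing the support of $x$ is $\operatorname{ran}x$. We write $I<I'$ if $\max I<\min I'$, and $p<I$ if $p<\min I$. For nonzero vectors, $x\prec y$ means $\operatorname{ran}x<\operatorname{ran}y$. Set
$$m_1=4,\quad m_{j+1}=m_j^2,\qquad n_0=2,\quad n_j=n_{j-1}^{8m_j},\qquad C=400 .$$
We shall often use
$$\sum_{i\ge j}1/m_i\le 2/m_j\le1/2. \tag{1}$$

Let $T$ be the tree of finite sequences $t=(z_1,\dots,z_d)$, $d\ge0$, of nonzero vectors $z_1\prec\dots\prec z_d$ with rational coordinates, ordered by extension. Fix a bijection $\sigma:T\to\mathbb N$. For $t\ne\emptyset$, let $t^-$ be its immediate predecessor and let $\operatorname{end}(t)=\max\operatorname{ran}z_d$.

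A *segment* is a set $S=\{t_0,\dots,t_d\}$, $d\ge0$, with $t_{i+1}^-=t_i$. A *branch* is an infinite sequence of this kind beginning at $\emptyset$. The letter $\mathcal S$ always denotes a finite family of pairwise disjoint segments.

DEFINITION 3.1. A *gauge* is a sublinear function $\nu$ on $P$ such that $\|f\|_\infty\le\nu(f)\le\|f\|_1$ and $\nu(If)\le\nu(f)$ for all intervals $I$. We put
$$\nu_k(f)=\max_{I_1<\dots<I_k}\sum_{l=1}^k\nu(I_lf),\qquad |f|_j=\nu_{n_j}(f)/m_j .$$

Let $\mathcal A$ be a set of nonempty nodes such that the last entry of each $t\in\mathcal A$ has supremum norm at most $1/m_{\sigma(t^-)}$. Let $z_t$ be that last entry if $t\in\mathcal A$, and let $z_t=0$ otherwise. The *contributions* of the nodes of a segment $S=\{t_0,\dots,t_d\}$ are
$$[S,t_i](f)=|f(z_{t_{i+1}})|\quad(i<d),\qquad [S,t_d](f)=|I_Sf|_{\sigma(t_d)},$$
where $I_S=\mathbb N$ if $d=0$ and $I_S=(\operatorname{end}(t_d),\infty)$ if $d>0$. For $\Lambda\subset\mathbb N$ put
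$$S^\Lambda(f)=\sum_{u\in S,\ \sigma(u)\in\Lambda}[S,u](f),\qquad \nu^\Lambda(f)=\sup_{\mathcal S}\Big(\sum_{S\in\mathcal S}S^\Lambda(f)^2\Big)^{1/2}.$$

All these functions are sublinear on $P$. Moreover, $|If|_j\le|f|_j$ and $[S,u](f)\le\|f\|_1/m_{\sigma(u)}$.

DEFINITION 3.2. Relative to a pair $(\nu,\mathcal A)$, a functional $h\in P$ is *$j$-exact* if
$$\nu(h)\le C\quad\text{and}\quad\nu^{[i,\infty)\setminus\{j\}}(h)\le C/m_i\quad(1\le i\le j).$$
A vector $z\in c_{00}$ is *$j$-balanced* if the following hold:

B1. $|f(z)|\le|f|_j$ for all $f\in P$.

B2. There are $j$-exact functionals $h^+,h^-$ supported in $\operatorname{ran}z$ with $h^\pm(z)=\pm1$.

PROPOSITION 3.3. *There is a pair $(\nu,\mathcal A)$ such that*
$$\nu(f)=\max\Big\{\|f\|_\infty,\ \max_I\nu^{\mathbb N}(If)\Big\}\qquad(f\in P), \tag{2}$$
*and such that a nonempty node $t$ belongs to $\mathcal A$ exactly when its last entry is $\sigma(t^-)$-balanced.*

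*Proof.* Let $P_n$ consist of the elements of $P$ supported in $[1,n]$. For fixed $\mathcal A$, the right side of (2) defines a gauge $\Phi(\nu)$. If $|\nu-\nu'|\le\delta\|\cdot\|_1$ on $P_n$, then (1) gives $|\Phi(\nu)-\Phi(\nu')|\le\frac\delta2\|\cdot\|_1$ on $P_n$. By the contraction principle, (2) has a unique solution. Furthermore, any gauge satisfying (2) on $P_n$ agrees with this solution on $P_n$.

Put $\mathcal A_0=\emptyset$. Given $\mathcal A_{n-1}$, let $\mu_n$ be the corresponding solution. Form $\mathcal A_n$ by adding all $t$ with $\operatorname{end}(t)=n$ whose last entry is $\sigma(t^-)$-balanced for $(\mu_n,\mathcal A_{n-1})$. Condition B1, applied to unit vectors, gives the bound required in Definition 3.1.

Keep the gauge $\mu_n$ and let $f\in P_n$. We claim that replacing $\mathcal A_{n-1}$ by $\mathcal A_n$ does not change $\mu_n^\Lambda(f)$. Clearly it cannot decrease it. A segment is affected only if it contains both $t^-$ and $t$ for a new node $t$. In that case $t$ and all later nodes contribute zero, since their contributions involve only coordinates beyond $n$. Delete them. By B1, the contribution of $t^-$, which is now the last node, does not decrease. The shortened segment involves no new node, and the claim follows.

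Consequently $\mu_{n+1}=\mu_n$ on $P_n$. Thus, on $P_n$, the gauge and the associated functions $|\cdot|_j$ and $\nu^\Lambda$ are the same for all pairs $(\mu_r,\mathcal A_{r-1})$ with $r\ge n$. They are also the same for the pair $\nu=\lim_r\mu_r$, $\mathcal A=\bigcup_r\mathcal A_r$, since each family $\mathcal S$ involves finitely many nodes. This gives (2). Whether a vector supported in $[1,n]$ is $j$-balanced depends only on these functions on $P_n$, which gives the second assertion. ∎

From now on this pair is fixed. Condition B1 and the use of one-point segments give
$$[S,u](f)\le|f|_{\sigma(u)}\le\nu(f),\qquad \nu^\Lambda(f)\le\min\Big\{\nu(f),\sum_{j\in\Lambda}|f|_j\Big\}. \tag{3}$$
Also $\nu^{\Lambda\cup\Lambda'}\le\nu^\Lambda+\nu^{\Lambda'}$. Using long initial segments of a branch $b$, we get
$$\sum_{\emptyset\ne t\in b,\ \sigma(t^-)\in\Lambda}|f(z_t)|\le\nu^\Lambda(f). \tag{4}$$

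DEFINITION 3.4. The space $X$ is the completion of $c_{00}$ under the norm
$$\|x\|=\sup\{|f(x)|:f\in P,\ \nu(f)\le1\}.$$

We have $\|x\|_\infty\le\|x\|\le\|x\|_1$ and $\|Ix\|\le\|x\|$. Hence the unit vectors $(e_i)$ form a normalized bimonotone basis. Let $X_+$ be the closed pointed cone of vectors with nonnegative coordinates. The norming functionals are positive, so $0\le x\le y$ implies $\|x\|\le\|y\|$.

If $x_1\prec\dots\prec x_d$ have norm at most one and $d\le n_j$, then splitting $f\in P$ along their ranges gives
$$\Big|f\Big(\sum_lx_l\Big)\Big|\le m_j|f|_j,\qquad\text{hence}\qquad\Big\|\sum_lx_l\Big\|\le m_j. \tag{5}$$
Since $m_j/n_j\to0$, every bounded block sequence is weakly null. Thus the basis is shrinking.

## 4. Some Properties of Positive Functionals

The aim of this section is Proposition 4.5, which produces exact functionals. We first show that an estimate for large indices $j$ controls the whole gauge.

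LEMMA 4.1. *Let $A,B\ge0$ and $f=f_1+\dots+f_r$, where $f_1\prec\dots\prec f_r$ belong to $P$ and $\nu(f_l)\le B$. Suppose that, for some $j$ and all intervals $L\subset\{1,\dots,r\}$,*
$$\nu^{[j,\infty)}\Big(\sum_{l\in L}f_l\Big)\le A|L|+B .$$
*Then, for all integers $k\ge1$ and $s\ge0$,*
$$\nu_k(f)\le(2A+2^{-s}B)r+3kBn_{j-1}^s .$$

*Proof.* Let $\#I$ be the number of the $f_l$ supported in $I$. Put $\alpha_s=2A+2^{-s}B$ and $\gamma_s=3Bn_{j-1}^s$. It suffices to prove that $\nu(If)\le\alpha_s\#I+\gamma_s$ for every interval $I$.

An interval cuts at most two of the $f_l$. This proves the case $s=0$, and also shows that $\nu^{[j,\infty)}(If)\le A\#I+3B$. If the assertion holds for $s$, then $|If|_i\le(\alpha_s\#I+n_{j-1}\gamma_s)/m_i$ for $i<j$. By (1) and (3),
$$\nu^{\mathbb N}(If)\le A\#I+3B+\tfrac12(\alpha_s\#I+n_{j-1}\gamma_s)\le\alpha_{s+1}\#I+\gamma_{s+1}.$$
The right side increases with $I$ and is at least $B\ge\|f\|_\infty$. So (2) gives the assertion for $s+1$. ∎

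Let $F$ be a finite set of branches. We say that a node is *on $F$* if it lies on one of them. For $f\in P$ put
$$F(f)=\sum_{t\text{ on }F}|f(z_t)| .$$
By (4), $F(f)\le|F|\,\nu(f)$. For a finite interval $I$, let $I^F$ be the union of $I$ and all ranges $\operatorname{ran}z_t$, $t$ on $F$, that meet $I$. It is a finite interval, and $\min I^F\to\infty$ as $\min I\to\infty$.

DEFINITION 4.2. Let $k\ge1$ and $\eta>0$. A nonzero $g\in P$ is an *$(F,k,\eta)$-functional* if $\nu_k(g)\le8$ and $F(g)\le\eta$.

For each $t\in\mathcal A$ fix functionals $h_t^\pm$ as in B2. The *correction* of $f$ along $F$ is the finite sum
$$c(f)=\sum_{t\text{ on }F,\ f(z_t)>0}|f(z_t)|\,h_t^-+\sum_{t\text{ on }F,\ f(z_t)<0}|f(z_t)|\,h_t^+ .$$
It belongs to $P$ and is supported in $(\operatorname{ran}f)^F$. Our bound for its gauge grows with $|F|$. The next lemma shows that averaging removes this dependence.

LEMMA 4.3. *For all $F,k,\eta$ there are integers $p,n$ with the following property. If $f_1,\dots,f_n\in P\setminus\{0\}$ satisfy $\nu(f_l)\le1$ and*
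$$p<(\operatorname{ran}f_1)^F<\dots<(\operatorname{ran}f_n)^F,$$
*then $g=\frac1n\sum_{l}(f_l+c(f_l))$ is an $(F,k,\eta)$-functional.*

*Proof.* Put $q=|F|$ and $B=(1+qC)^2$. Choose $j$ with $q^2C/m_j\le\min\{\eta,1/2\}$. Choose $p$ so that every node $t$ on $F$ with $\operatorname{end}(t)>p$ satisfies $\sigma(t^-)\ge j$ and is the only immediate successor of $t^-$ on $F$. Finally, choose $s$ and $n$ with $2^s\ge B$ and $n\ge3kBn_{j-1}^s$.

Let $Z_l$ be the set of nodes $t$ on $F$ with $f_l(z_t)\ne0$. These sets are pairwise disjoint. Write
$$f_l'=f_l+c(f_l)=f_l+\sum_{t\in Z_l}\lambda_th_t,\qquad\lambda_t=|f_l(z_t)|,\quad h_t\in\{h_t^+,h_t^-\}.$$
Then $\sum_{t\in Z_l}\lambda_t\le q$, $\nu(f_l')\le B$ and $f_1'\prec\dots\prec f_n'$. Put $\Lambda=[j,\infty)$ and $\Lambda_t=\Lambda\setminus\{\sigma(t^-)\}$. Exactness gives $\nu^{\Lambda_t}(h_t)\le C/m_j$ for $t\in Z_l$.

By the choice of signs, every node $w$ on $F$ satisfies
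$$f_l'(z_w)=\sum_{t\in Z_l\setminus\{w\}}\lambda_th_t(z_w).$$
If $w\ne t$ and $h_t(z_w)\ne0$, then $\operatorname{end}(w)>p$, and so $\sigma(w^-)\in\Lambda_t$. Applying (4) to each branch of $F$, we obtain
$$F(f_l')\le q^2C/m_j\le\min\{\eta,1/2\}. \tag{6}$$
In particular $F(g)\le\eta$.

Now fix an interval $L\subset\{1,\dots,n\}$ and a family $\mathcal S$. Put $f=\sum_{l\in L}f_l$, $f'=\sum_{l\in L}f_l'$ and $Z=\bigcup_{l\in L}Z_l$. Call a node $u$ of $S\in\mathcal S$ *inner* if it has an immediate successor in $S$ and that successor is on $F$. By (6), the contributions $[S,u](f')$ of all inner nodes add up to at most $|L|/2$. For every other node use
$$[S,u](f')\le[S,u](f)+\sum_{t\in Z}\lambda_t[S,u](h_t).$$

The terms with $u\ne t^-$ are controlled by $\nu^{\Lambda_t}(h_t)$. If $u=t^-$ is not inner, then $u$ is the last node of $S$ that is on $F$. Hence each segment has at most one such term, and different segments give different $t$. By (3), that term is at most $C\lambda_t$. Minkowski's inequality now yields
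$$\begin{aligned}\nu^\Lambda(f')&\le\frac{|L|}2+\nu(f)+\sum_{t\in Z}\lambda_t\nu^{\Lambda_t}(h_t)+C\Big(\sum_{t\in Z}\lambda_t^2\Big)^{1/2}\\&\le2|L|+Cq\sqrt{|L|}\le3|L|+B .\end{aligned}$$
By Lemma 4.1, $\nu_k(g)\le6+2^{-s}B+3kBn_{j-1}^s/n\le8$. ∎

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Below, "almost all $p$" means all $p$ in some member of $\mathcal U$.

LEMMA 4.4. *Let $\eta>0$ and let $\Lambda\subset\mathbb N$ satisfy $8\sum_{i\in\Lambda}1/m_i\le\eta$. For $g,g'\in P$ put*
$$\langle g,g'\rangle=\sup_{\mathcal S}\sum_{S\in\mathcal S}S^\Lambda(g)S^\Lambda(g').$$
*Let $g_p\in P\setminus\{0\}$ satisfy $\nu(g_p)\le8$ and $\min\operatorname{ran}g_p\to\infty$. Then there are $F$ and $k$ such that $\lim_{\mathcal U}\langle g,g_p\rangle\le40\eta$ for every $(F,k,\eta)$-functional $g$.*

*Proof.* By a *path* we mean a branch or a segment beginning at $\emptyset$. The *limit* of a sequence of segments $(S_p)$ is the set of nodes $u$ such that the last node of $S_p$ extends or equals $u$ for almost all $p$. It is a path. For a path $b$, let $\beta(b)$ be the supremum of $\lim_{\mathcal U}S_p^\Lambda(g_p)$ over all sequences with limit $b$. We first show that
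$$\sum_b\beta(b)^2\le64. \tag{7}$$

Take distinct paths $b_1,\dots,b_r$ and sequences $(S_{i,p})_p$ with these limits. If $b_i$ is finite, let $u_i$ be its last node. Otherwise let $u_i$ be a node of $b_i$ lying on none of the other paths. For almost all $p$, deleting from $S_{i,p}$ the strict predecessors of $u_i$ leaves a segment. For large $p$ this does not decrease $S_{i,p}^\Lambda(g_p)$, because the deleted contributions involve finitely many fixed vectors and so vanish.

The shortened segments are pairwise disjoint for almost all $p$. Indeed, otherwise there would be $i\ne i'$ with $u_i\in b_{i'}$ and $u_{i'}\in b_i$, which our choice excludes. Since $\nu^\Lambda(g_p)\le8$, (7) follows.

Choose a finite set $G$ of paths with $\sum_{b\notin G}\beta(b)^2\le\eta^2$. Choose $F$ so that each path of $G$ is contained in a branch of $F$. Choose $k$ so that $k\ge n_{\sigma(w)}$ whenever $w$ is the last node of a finite path of $G$.

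Let $g$ be an $(F,k,\eta)$-functional. Take a finite set $R\subset T$ with $\sum_{u\notin R}\|g\|_1/m_{\sigma(u)}\le\eta$, and families $\mathcal S_p$ attaining $\langle g,g_p\rangle$ to within $1/p$. The segments missing $R$ account for at most $8\eta$ of the sum.

Label each remaining segment by its first node in $R$. For almost all $p$ the set of labels is one fixed set $R'\subset R$. Write $S_{u,p}$ for the segment labelled $u\in R'$, and $b_u$ for the limit of $(S_{u,p})_p$. The paths $b_u$ are distinct: if $b_u=b_{u'}$, then $u,u'$ are comparable, and the later of them lies in both segments for almost all $p$. With $\alpha_u=\lim_{\mathcal U}S_{u,p}^\Lambda(g)$ we have $\sum_u\alpha_u^2\le64$ and
$$\lim_{\mathcal U}\langle g,g_p\rangle\le8\eta+\sum_{u\in R'}\alpha_u\beta(b_u).$$
By the Cauchy–Schwarz inequality, the terms with $b_u\notin G$ add up to at most $8\eta$.

It remains to bound $\sum_{b_u\in G}S_{u,p}^\Lambda(g)$. For almost all $p$, every node of $S_{u,p}\cap R$ lies on $b_u$, and its successor on $b_u$, if there is one, lies in $S_{u,p}$. So there are three kinds of nodes.

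* Nodes outside $R$ contribute at most $\eta$ in total.
* Nodes of $R$ having a successor on $b_u$ contribute at most $F(g)\le\eta$ in total.
* The last node $w$ of a finite path $b_u$ contributes at most $|g|_{\sigma(w)}\le8/m_{\sigma(w)}$. It is counted only if $\sigma(w)\in\Lambda$, so these nodes contribute at most $\eta$ in total.

Thus $\sum_{b_u\in G}\alpha_u\le3\eta$. Since $\beta\le8$, the required limit is at most $8\eta+8\eta+24\eta$. ∎

PROPOSITION 4.5. *For each finite interval $I$, let $\mathcal G(I)$ be a set of elements of $P$ supported in $I$. Suppose that for all $F,k,\eta,p_0$ there is an interval $I>p_0$ such that $\mathcal G(I)$ contains an $(F,k,\eta)$-functional. Then for all $j$ and $p_0$, with $N=n_j/2$, there are intervals $p_0<I_1<\dots<I_N$ and $g_l\in\mathcal G(I_l)$ such that*
$$h=\frac{4m_j}N\sum_{l=1}^Ng_l$$
*is $j$-exact.*

*Proof.* Put $\eta=1/(3N^2)$. Choose $J>j$ so that $\Lambda=(J,\infty)$ satisfies the hypothesis of Lemma 4.4.

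We first choose $N$ sequences, in the order $l=N,N-1,\dots,1$. Start with $F_N=\emptyset$ and $k_N=n_J$. Given $F_l,k_l$, choose for each $p$ an interval $I_{l,p}>p$ and an $(F_l,k_l,\eta)$-functional $g_{l,p}\in\mathcal G(I_{l,p})$. Lemma 4.4, applied to $(g_{l,p})_p$, supplies $F$ and $k$. Set $F_{l-1}=F_l\cup F$ and $k_{l-1}=\max\{k_l,k\}$.

Next we select one term $g_l=g_{l,p_l}$ from each sequence, in the order $l=1,\dots,N$. Whenever $g_l$ has been selected and $l'>l$, we have $\lim_{\mathcal U}\langle g_l,g_{l',p}\rangle\le40\eta$. We can therefore arrange that the intervals $I_l=I_{l,p_l}$ are successive and lie beyond $p_0$, and that $\langle g_l,g_{l'}\rangle\le41\eta$ for $l<l'$. Expanding squares gives, for nonempty $L\subset\{1,\dots,N\}$,
$$\nu^\Lambda\Big(\sum_{l\in L}g_l\Big)^2\le64|L|+41\eta N^2\le81|L|. \tag{8}$$

For $i\le J$ we have $|g_l|_i\le8/m_i$. Hence, by (1), (3) and (8),
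$$\nu^{[j,\infty)}\Big(\sum_{l\in L}g_l\Big)\le\frac{16|L|}{m_j}+9\sqrt{|L|}\le\frac{17|L|}{m_j}+21m_j .$$
Apply Lemma 4.1 with $A=17/m_j$, $B=21m_j$, $s=3m_j$ and $k=n_{j-1}$. Since $21m_j^2\le2^{3m_j}$ and $126m_j^2\le n_{j-1}^{5m_j-1}$, we get
$$\nu_{n_{j-1}}\Big(\sum_{l=1}^Ng_l\Big)\le\frac{35N}{m_j}+63m_jn_{j-1}^{3m_j+1}\le\frac{36N}{m_j}.$$
Thus $\nu(h)\le144$, and $|h|_i\le144/m_i$ for $i<j$. Furthermore, since $N\ge m_j^4$,
$$\sum_{j<i\le J}|h|_i\le\frac{64m_j}{m_{j+1}}=\frac{64}{m_j},\qquad\nu^\Lambda(h)\le\frac{36m_j}{\sqrt N}\le\frac{36}{m_j}.$$
For $i\le j$ it follows that $\nu^{[i,\infty)\setminus\{j\}}(h)\le288/m_i+100/m_j\le C/m_i$. ∎

## 5. The Existence Theorem

We apply Proposition 4.5 twice. On positive vectors, a correction can only increase the value of a functional. In a block subspace without $c_0$, there are vectors on which corrections have little effect.

PROPOSITION 5.1. *The cone $X_+$ has property $(**)$.*

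*Proof.* Suppose not. Taking differences along a subsequence and rescaling, we find $d_i\in X_+$ with $\|d_i\|>2$ whose partial sums have norm at most some $M$. Each coordinate of $d_i$ tends to zero. After passing to a subsequence, there are therefore vectors $a_1\prec a_2\prec\cdots$ with $0\le a_i\le d_i$ and $\|a_i\|>1$. Their coordinatewise sum $a$ satisfies
$$f(a)\le M\nu(f)\qquad(f\in P).$$
Choose $f_i\in P$ supported in $\operatorname{ran}a_i$ with $\nu(f_i)\le1$ and $f_i(a)\ge1$.

Let $\mathcal G(I)$ consist of the $g\in P$ supported in $I$ with $g(a)\ge1$. Apply Lemma 4.3 to sufficiently distant and widely spaced terms of $(f_i)$. The resulting functional $g$ satisfies $g(a)\ge1$, because the corrections and $a$ are nonnegative. So the hypothesis of Proposition 4.5 holds.

For every $j$ we obtain a $j$-exact $h$ with $4m_j\le h(a)\le MC$. This is impossible for large $j$. ∎

PROPOSITION 5.2. *The space $X$ is $c_0$-saturated.*

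*Proof.* Suppose not. By the selection principle and a small perturbation, there is a block sequence $(v_i)$ of rational vectors whose closed span contains no copy of $c_0$. Let $V$ be its linear span. Let $\mathcal G(I)$ consist of the $g\in P$ supported in $I$ such that $g(y)\ge1/4$ for some rational $y\in V$ with $\|y\|\le1$ and $\operatorname{ran}y=I$.

*Step 1: the hypothesis of Proposition 4.5 holds.* Fix $F,k,\eta,p_0$, and take $p,n$ from Lemma 4.3. Put $q=|F|$ and $\theta=1/(4C(q+1))$. Fix a term $v'$ of $(v_i)$ supported beyond $p$ and $p_0$. Normalizing a subsequence of $(v_i)$, we obtain $(w_i)$ with
$$\operatorname{ran}v'<(\operatorname{ran}w_1)^F<(\operatorname{ran}w_2)^F<\cdots .$$
We have $\|\sum a_iw_i\|\ge\max|a_i|$, and no tail of $(w_i)$ is equivalent to the basis of $c_0$. Hence there is a normalized block sequence $(u_i)$ of $(w_i)$ all of whose coefficients have modulus at most $\theta$.

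We claim that there are normalized blocks $x_1\prec\dots\prec x_{2n}$ of $(u_i)$ whose sum $x$ has norm at most $2$. This is the blocking argument of James [12]. If the claim fails, add the $u_i$ in consecutive groups of $2n$, normalize, and repeat. After $r$ rounds we have a unit vector $\sum_{i\le(2n)^r}a_iu_i$ with $0<a_i<2^{-r}$. Take $j$ with $n_{j-1}\ge2n$, and take $r=m_j$. Then (5) gives $1\le2^{-m_j}m_j$, which is false.

By bimonotonicity, the coefficients of $x$ with respect to $(w_i)$ have modulus at most $\theta$. Choose $f_l\in P$ supported in $\operatorname{ran}x_l$ with $\nu(f_l)\le1$ and $|f_l(x)|\ge3/4$. After replacing $x$ by $-x$ if necessary, at least $n$ of these satisfy $f_l(x)\ge3/4$.

An interval that meets $\operatorname{ran}x_l$ either lies inside it or contains one of its endpoints. So the intervals $(\operatorname{ran}x_l)^F$ are successive and lie beyond $\operatorname{ran}v'$. Lemma 4.3 therefore turns $n$ of the functionals with $f_l(x)\ge3/4$ into an $(F,k,\eta)$-functional $g$ with $v'\prec g$.

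For $t\in\mathcal A$ on $F$, the range of $z_t$ meets at most one $\operatorname{ran}w_i$. Hence $|h_t^\pm(x)|\le C\theta$, and
$$|c(f_l)(x)|\le qC\theta<1/4 .$$
It follows that $g(x/2)>1/4$, while $\|x/2\|\le1$.

Let $v''$ be a term of $(v_i)$ supported beyond $g$ and $x$. Shrink $x/2$ slightly, perturb its coefficients with respect to $(v_i)$ to rational numbers, and add small nonzero rational multiples of $v'$ and $v''$. The resulting vector $y$ shows that $g\in\mathcal G(\operatorname{ran}y)$, with $\operatorname{ran}y>p_0$.

*Step 2: for every $j$, the space $V$ contains rational $j$-balanced vectors supported arbitrarily far out.* Apply Proposition 4.5 twice. We obtain $j$-exact functionals $h,h'$ and, from the definition of $\mathcal G$, associated vectors
$$y_1\prec\dots\prec y_N\prec y_1'\prec\dots\prec y_N',\qquad 2N=n_j .$$
Put
$$z=\frac1{m_j}\Big(\sum_ly_l-\sum_ly_l'\Big).$$
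Condition B1 follows from (5). The functionals $h,h'$ are supported in $\operatorname{ran}z$ and satisfy $h(z)\ge1$ and $h'(z)\le-1$. Multiplying them by suitable factors in $(0,1]$ gives B2.

*Step 3: conclusion.* By Step 2 we can choose rational vectors $z_1\prec z_2\prec\cdots$ in $V$ such that $z_{d+1}$ is $\sigma(z_1,\dots,z_d)$-balanced for every $d\ge0$. By Proposition 3.3, all nonempty nodes of the resulting branch belong to $\mathcal A$. Now B2 and (4) give
$$C^{-1}\max_d|a_d|\le\Big\|\sum_da_dz_d\Big\|\le\max_d|a_d|$$
for all finitely supported $(a_d)$. Thus the closure of $V$ contains a copy of $c_0$, a contradiction. ∎

We can now state the main result.

THEOREM 5.3. *The Banach space $X$ is $c_0$-saturated and has a normalized shrinking basis. Its positive cone $X_+$ is closed and pointed, spans a dense subspace, and has the following properties.*

(i) *It has properties $(*)$ and $(**)$, but it is not nuclear.*

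(ii) *Let $A\subset X$ be nonempty and either closed and bounded, or $X_+$-closed and $X_+$-bounded. Then $Min(A|X_+)$ is nonempty and* (DP) *holds.*

*Proof.* Saturation is Proposition 5.2, and the basis was shown to be shrinking in Section 3. The norm is monotone on $X_+$, so $X_+$ is normal and has $(*)$. Property $(**)$ is Proposition 5.1. The unit vectors $e_i\in X_+$ tend weakly to zero, so no continuous functional dominates the norm on $X_+$. Part (ii) follows from Theorem 2.2. ∎

COROLLARY 5.3.1. *The cone $X_+$ is reflexive and has an unbounded base defined by a continuous functional, but $cl(X_+-X_+)$ contains no infinite-dimensional reflexive subspace. Thus Problem 6.5 of* [4] *has a negative answer, even for normal cones in spaces with separable dual.*

*Proof.* Reflexivity of the cone follows as in [4], Theorem 6.3. A sequence of vectors of $X_+$ of norm at most one has a subsequence converging coordinatewise to some $a\ge0$. The partial sums of $\sum a(i)e_i$ increase and have norm at most one, so $a\in X_+$ by $(**)$. The convergence of the subsequence is weak, because the basis is shrinking. The Eberlein–Šmulian theorem now applies.

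The continuous functional $x\mapsto\sum_i2^{-i}x(i)$ is strictly positive on $X_+\setminus\{0\}$, and the base it defines contains all the vectors $2^ie_i$. Finally, $cl(X_+-X_+)=X$ is $c_0$-saturated. ∎

REMARKS 5.4.

1. Every infinite-dimensional closed subspace of $X$ contains a copy of $c_0$. In that copy, by Theorem 2.4, the only closed pointed cones ensuring efficient points in all nonempty closed bounded sets are nuclear. So the failure of this property in $X$ cannot be localized to an infinite-dimensional closed subspace all of whose infinite-dimensional closed subspaces also fail it.

2. The cone $X_+$ contains no unconditional basic sequence, although $X$ is saturated with such sequences. This follows from the first half of the proof of Theorem 2.5. The same argument applies to any cone with $(**)$ in a $c_0$-saturated space, so a conditional construction is unavoidable.
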